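# The Gaussian Mixture NPMLE on Bounded Data: A Range Bound and a Dimension Law for the Number of Atoms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the number of atoms that the nonparametric maximum likelihood estimator (NPMLE) of a Gaussian location mixture fits to $n$ points in a ball of radius $R$ in $\mathbb R^d$. For $d=1$ this number is known to be $O(R^2)$. For $d\ge2$ it can diverge with $n$ at fixed $R$, and no rate was known. We prove that it is $O(R^2(\log n)^{d-1})$ with high probability when $R=O(\sqrt{\log n})$. Only polylogarithmically many of the points need to be random, and the model may be misspecified. The bound is tight in both $R$ and $n$, up to a factor $(\log\log n)^{d-1}$. For samples from a fixed law, the exponent $d-1$ improves to the dimension of the set where the population dual constraint is active. For example, uniform data on a cube give $O(1)$ atoms, while uniform data on a large ball give $\Theta((\log n/\log\log n)^{d-1})$.

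## 1. Introduction

Nonparametric maximum likelihood (Kiefer and Wolfowitz, 1956) fits a mixture without a choice of the number of components, and is widely used in clustering, density estimation and empirical Bayes. In the Gaussian location model we are given points $X=(X_1,\dots,X_n)$ in $\mathbb R^d$. Put
$$e_\theta(x)=e^{\theta\cdot x-|\theta|^2/2},\qquad F_\pi=\int e_\theta\,d\pi(\theta).$$
With $\varphi$ the standard normal density, $\varphi F_\pi$ is the mixture density. An NPMLE is a solution of
$$\max_{\pi\ge0}\ \ell(\pi,X):=\sum_{i=1}^n\log F_\pi(X_i)-n\,\pi(\mathbb R^d).\tag{1}$$
Optimizing over the scale of $\pi$ shows that every solution is a probability measure. Its number of atoms is the size of the fitted model.

Lindsay (1983) showed that $n$ atoms suffice. For $d=1$, Polyanskiy and Wu (2020) proved that data in $[-R,R]$ give $O(R^2)$ atoms, and they conjectured a polylogarithmic bound for subgaussian samples in higher dimension. Polyanskiy and Sellke (2025) showed that the range bound fails for $d\ge2$: there are uniformly bounded data sets on which the number of atoms tends to infinity. Their compactness argument gives no rate.

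More recently, Han, Shen and Wu (2026) proved a bound of $O((\log n/\log\log n)^d)$ for Gaussian mixtures with means restricted to a hypercube, and boundedness in probability for finite mixtures. Jiang (2026) obtained polylogarithmic sparsity for a different estimator, in which the likelihood is randomly reweighted. Wang (2026) proved that the NPMLE is almost surely unique. None of these results says what replaces $O(R^2)$ in higher dimension.

We answer this question for the ordinary, unconstrained NPMLE.

- **Range bound.** For data in a ball of radius $R=O(\sqrt{\log n})$, the NPMLE has $O(R^2(\log n)^{d-1})$ atoms with high probability. It suffices that polylogarithmically many points be uniform on a ball of comparable radius. Truncated Gaussian data attain the bound up to a factor $(\log(2+R^{-2}\log n))^{d-1}$.
- **Dimension law.** For a fixed compactly supported law with density bounded below on some ball, the NPMLE has $O((\log n)^m)$ atoms. Here $m\le d-1$ is the dimension of the set where the population dual constraint is active. For each $m\in\{0,\dots,d-1\}$ we give laws for which the exact order is $(\log n/\log\log n)^m$.

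Both upper bounds follow from an incompressibility theorem: the exact number of atoms is at most a constant times the number needed to approximate the NPMLE to inverse-polynomial accuracy. The proof measures how the fit responds when the data move. A link between support size and this response is familiar from the degrees of freedom of the Lasso (Zou, Hastie and Tibshirani, 2007). The use of a random perturbation to obtain exact sparsity of an NPMLE appears in Jiang (2026).

We leave two questions open. We do not determine the iterated logarithm in the worst case over all laws, and we do not treat purely singular laws.

Section 2 proves incompressibility, Section 3 derives the upper bounds, and Section 4 gives the lower bounds. Supporting estimates are proved in the appendices.

**Notation.** The dimension $d$ is fixed, and $B_R$ is the closed ball of radius $R$ about the origin. A *mixture* is a function $F_\pi$ with $\pi$ a probability measure on $B_R$. For an entire function $g$, we write $g_j$ for its homogeneous part of degree $j$, and $g_{<s}$, $g_{\le s}$ for its Taylor polynomials.

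Let $\mathcal H$ be the real Hilbert space with reproducing kernel $e^{x\cdot x'}$ and norm $\|\cdot\|$. Its elements are entire, and
$$\|e_\theta\|=1,\quad \|e_\theta-e_{\theta'}\|\le|\theta-\theta'|,\quad \langle v,e_\theta\rangle=e^{-|\theta|^2/2}v(\theta),\quad |v(z)|\le e^{|z|^2/2}\|v\|\ \ (z\in\mathbb C^d).$$
Constants $C,c>0$ may change from line to line. They depend on $d$ and on the parameters $A,\kappa$ below, and in Sections 3.2 and 4.2 on the law of the data. We assume that $n$ exceeds such a constant.

## 2. Incompressibility of the NPMLE

### 2.1 Dual certificate and data model

Let the data lie in $B_R$, with $R\ge1$, and let $F=F_\pi$ for an NPMLE $\pi$. The optimality conditions (Lindsay, 1983) are
$$D(\theta):=\frac1n\sum_{i=1}^n\frac{e_\theta(X_i)}{F(X_i)}\le1\ \text{ on }\mathbb R^d,\qquad D=1\ \text{ on }\operatorname{supp}\pi.\tag{2}$$
The certificate $D$ is a positive combination of Gaussians centered at the data, so its maximizers lie in $B_R$. Hence $F$ is a mixture. Every mixture satisfies $e^{-3R^2/2}\le F\le e^{R^2/2}$ on $B_R$.

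The *compressed size* $k_\delta(\pi)$ is the least $h$ such that
$$\Big\|F_\pi-\sum_{j=1}^hc_je_{\theta_j}\Big\|\le\delta\quad\text{for some }\theta_j\in B_R,\ c_j\in[-1,1].$$

Fix $A\ge1$ and $\kappa\in(0,1]$. We use the following model.

**(S)** We have $1\le R\le A\sqrt{\log n}$, and $U\subset B_R$ is a ball of radius $r=\kappa R$. For some $N\ge(\log n)^{2(d+1)^2}$, the points $Z=(X_1,\dots,X_N)$ are independent and uniform on $U$. The other $n-N$ points are arbitrary fixed points of $B_R$.

Problem (1) and the inner products $\langle e_\theta,e_{\theta'}\rangle=e^{-|\theta-\theta'|^2/2}$ are invariant under a common translation. After replacing $(R,\kappa,A)$ by $(2R,\kappa/2,2A)$, which cannot increase $k_\delta$, we may assume in this section that $U=B_r$. We write $\|f\|_{C^2}=\sup_U(|f|+|\nabla f|+\|\nabla^2f\|_{\rm op})$.

### 2.2 Main idea

Let $\pi$ be a finitely supported NPMLE at $Z$, and let $F=F_\pi$. The space $W(\pi)=\operatorname{span}\{e_\theta:\theta\in\operatorname{supp}\pi\}$ has dimension $|\operatorname{supp}\pi|$. For $g\in W(\pi)$, define
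$$Jg=\big(\nabla(g/F)(Z_i)\big)_{i\le N}\in\mathbb R^{Nd},\qquad Q(g)=\sum_{i=1}^n(g/F)^2(X_i).$$
Given a smooth reference function $T>0$ on $U$, put $\Psi_\pi(Z)=\ell(\pi,X)-\sum_{i\le N}\log T(Z_i)$.

Write $g=F_\sigma$, with $\sigma$ a signed measure on the atoms of $\pi$. Then $\pi+t\sigma\ge0$ for small $|t|$. Let $\Psi=\sup_{\pi'\in\Pi}\Psi_{\pi'}$, where $\Pi$ is any set of nonnegative measures containing these perturbations. The function $t\mapsto\Psi_{\pi+t\sigma}(Z+tu)$ touches $t\mapsto\Psi(Z+tu)$ from below at $t=0$. Comparing second derivatives gives
$$\partial_u^2\Psi(Z)\ \ge\ \partial_u^2\Psi_\pi(Z)+2\,u\cdot Jg-Q(g)\qquad(g\in W(\pi)),\tag{3}$$
whenever the left side exists.

Thus atoms force curvature in $\Psi$. But a nearly convex function with a small gradient can be strongly curved only on a small set. We use this twice: along lines, to show that $J$ is well conditioned, and then in $\mathbb R^{Nd}$, to count atoms.

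### 2.3 Excluding functions of high order

Let $\rho=C_1R$ and $s_0=\lceil C_0\log n\rceil$. The constant $C_1\ge4$ is fixed in Appendix A, and $C_0\ge A^2$ is then taken large. Let $k_0$ be the dimension of the space of polynomials of degree less than $s_0$, and let $s_1=\lceil3(k_0+1)R\rho\rceil$.

For $s_0\le s\le s_1$, the symbol $\Gamma$ denotes a factor $e^{Cs}$ in which $C$ may vary but **does not depend on $C_0$**. Since $s\ge\max(R^2,\log n)$, it absorbs fixed powers of $n$, $e^{R^2}$ and $s$.

A mixture satisfies $|F_j|\le R^{2j}/j!$ on $B_R$. Markov's inequality, recalled in Appendix A, gives
$$\|F-F_{<s}\|_{C^2}\le\varepsilon:=(CR^2/s)^s\le(C/C_0)^s.\tag{4}$$
For large $C_0$, each quantity $\Gamma\sqrt\varepsilon$ below is therefore at most $e^{-s}$.

Call $Z$ *dense* if its points form an $r/(18s_1^2)$-net of $U$. Since $s_1\le C(\log n)^{d+1}$, a union bound over a fixed finer net shows that $Z$ is dense with probability at least $1-n^{-A}/4$.

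For an entire $g\ne0$, put $a_j=\max_{B_\rho}|g_j|$. The *order* of $g$ is the least $j$ that maximizes $a_j$. We call $g$ *normalized* if $\max_ja_j=1$. In that case $|g|\le2$ on $B_R$ and $\|g\|_{C^2}\le C$. The next three lemmas are proved in Appendices A and B.

**Lemma 1.** *A nonzero combination of $k$ functions $e_\theta$ with $\theta\in B_R$ has order at most $3kR\rho$.*

**Lemma 2.** *Let $Z$ be dense, let $T=F_{<s}$ for a mixture $F$, and let $g$ be normalized. Then $\max_{i\le N}|\nabla((g-p)/T)(Z_i)|\ge1/\Gamma$ in each of these cases:*

1. *$g$ has order $s$, and $p$ is any polynomial of degree less than $s$;*
2. *$g$ has order less than $s$, $g(0)=0$, and $p=0$.*

**Lemma 3.** *Let $F$ and $F^0$ be fitted mixtures at $Z,Z^0\in U^N$. If $Z^0$ is dense and $|Z-Z^0|\le\eta$, then $\|F-F^0\|_{C^2}\le\Gamma(\eta+\varepsilon)$.*

Let $E_s$ be the set of dense $Z$ at which some finitely supported NPMLE $\pi$ has a function of order $s$ in $W(\pi)$. We now bound its probability.

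**Small cubes.** Put $\eta=\sqrt\varepsilon$, and tile $\mathbb R^{Nd}$ by cubes of diameter $\eta$. The cubes meeting the boundary of $U^N$ carry probability at most $\Gamma\eta$. Consider a cube $\mathcal C\subset U^N$ that contains a dense point $Z^0$. Let $F^0$ be a fitted mixture at $Z^0$, and take $T=F^0_{<s}$. Define
$$V=\big\{\big(\nabla(p/T)(Z_i^0)\big)_{i\le N}:\deg p<s\big\},$$
and fix an orthonormal basis of $V^\perp$. Let $\Psi=\sup_{\pi\ge0}\Psi_\pi$.

**The slope along $V^\perp$ is small.** Let $\pi$ be an NPMLE at any point of $\mathcal C$, and put $F=F_\pi$ and $\psi=\log(F/T)$. By Lemma 3 and (4), both $F-T$ and $\psi$ have $C^2$ norm at most $\Gamma\eta$. With $w=(F-T)/T$ we have $\nabla\psi=\nabla w/(1+w)$. Since $\varepsilon=\eta^2$, it follows that
$$\sup_U|\nabla\psi-\nabla(p/T)|\le\Gamma\eta^2,\qquad p=F_{<s}-T.$$
Also, $|\nabla\psi(Z_i)-\nabla\psi(Z_i^0)|\le\Gamma\eta^2$ for $Z\in\mathcal C$. Up to a constant, $\Psi_\pi(Z)=\sum_{i\le N}\psi(Z_i)$. Hence each basis vector $u$ of $V^\perp$ satisfies
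$$|\partial_u\Psi_\pi|\le\Gamma\eta^2,\qquad|\partial_u^2\Psi_\pi|\le\Gamma\eta\qquad\text{throughout }\mathcal C.\tag{5}$$

On $\mathcal C$, the function $\Psi$ is the supremum of these $\Psi_\pi$. Parametrize a chord of $\mathcal C$ in direction $u$ by arc length $t\in[0,\eta']$, where $\eta'\le\eta$. By (5), $\Psi+\Gamma\eta t^2$ is convex on the chord, and its derivative varies by at most $\Gamma\eta^2$. Its second derivative therefore exists almost everywhere, is nonnegative, and has integral at most $\Gamma\eta^2$.

**The curvature on $E_s$ is large.** Let $Z\in E_s\cap\mathcal C$, and let $g\in W(\pi)$ be normalized and of order $s$. By Lemma 2, the vector $(\nabla(g/T)(Z_i^0))_i$ is at distance at least $1/\Gamma$ from $V$. It differs from $Jg$ by at most $\Gamma\eta$. So some basis vector $u$ has $|u\cdot Jg|\ge1/\Gamma$.

Since $Q(g)\le\Gamma$, applying (3) to a suitable multiple of $g$ and using (5) gives $\partial_u^2\Psi(Z)\ge1/\Gamma$, if this derivative exists. Such points occupy length at most $\Gamma\eta^2$ on each chord in direction $u$.

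The projection of $\mathcal C$ along $u$ has volume at most $Nd\operatorname{vol}(\mathcal C)/\eta$. Fubini's theorem and a sum over the basis give $\operatorname{vol}(E_s\cap\mathcal C)\le\Gamma\eta\operatorname{vol}(\mathcal C)$. Thus
$$\mathbb P(E_s)\le\Gamma\sqrt\varepsilon\le e^{-s}.$$

Let $\mathcal G$ be the event that $Z$ is dense and lies in no $E_s$ with $s_0\le s\le s_1$. For large $C_0$, we have $\mathbb P(\mathcal G)\ge1-n^{-A}/2$.

On $\mathcal G$, every NPMLE has at most $k_0$ support points. Otherwise, split it into $k_0+1$ disjoint pieces of positive mass. By Carathéodory's theorem, each piece can be replaced by finitely many of its points without changing its mass or its $n$ likelihood values. This gives a finitely supported NPMLE with more than $k_0$ atoms. Some nonzero combination $g$ of $k_0+1$ of these atoms has $g_{<s_0}=0$. By Lemma 1 its order lies in $[s_0,s_1]$, a contradiction.

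Applying Lemma 1 again, we conclude:
$$\text{on }\mathcal G,\text{ for every NPMLE }\pi,\text{ every nonzero }g\in W(\pi)\text{ has order less than }s_0.\tag{6}$$

### 2.4 Incompressibility theorem

Now fix $C_0$ and take $s=s_0$, so that $\Gamma$ is at most a fixed power of $n$. On $\mathcal G$, let $\pi$ be an NPMLE and let $W_0=\{g\in W(\pi):g(0)=0\}$. By (6), case 2 of Lemma 2 and (4), every normalized $g\in W_0$ has $|Jg|\ge1/\Gamma$ and $Q(g)\le\Gamma$.

So $J$ is injective on $W_0$, and $|Jg|^2\ge\lambda Q(g)$ there, with $\lambda=n^{-C}$. Apply (3) with $u=Jg$ and with $\lambda g$ in place of $g$. This gives
$$\partial_u^2\Psi(Z)\ge\partial_u^2\Psi_\pi(Z)+\lambda|u|^2\quad\text{on a subspace of dimension }|\operatorname{supp}\pi|-1.\tag{7}$$

Put $\gamma=\lambda/n^2$ and $\delta=n^{-\beta}$. By Cauchy's estimates, any two mixtures satisfy $\|\log(F/T)\|_{C^2}\le n^C\|F-T\|$. Choose the constant $\beta\ge A^2$ so that $\|F-T\|\le4\delta$ implies $\|\log(F/T)\|_{C^2}<\gamma$.

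Fix $1\le h\le n$. By rounding locations and coefficients, we can cover the mixtures with $k_\delta\le h$ by at most $n^{Ch}$ sets of mixtures, each of diameter at most $4\delta$. Take one of these sets, and let $T$ be a member of it. Let $\Pi$ consist of all nonnegative measures on $B_R$ with $\|\log(F_\pi/T)\|_{C^2}<\gamma$. This condition is open, so (7) applies to $\Psi=\sup_{\pi\in\Pi}\Psi_\pi$. Define
$$\Phi(Z)=\frac{|Z|^2}2+\frac{\Psi(Z)}{n\gamma}.$$
Each $\Psi_\pi$ has Hessian at least $-\gamma I$ and is $\gamma$-Lipschitz in each $Z_i$. So $\Phi$ is $(1-1/n)$-strongly convex on the interior of $U^N$, and its subgradients there lie in $(B_{r+1/n})^N$.

A convex function on an open convex set is twice differentiable almost everywhere, and the integral of its Hessian determinant is at most the volume of its set of subgradients (McCann, 1997, Section 4). Therefore
$$\mathbb E\det\nabla^2\Phi(Z)\le\big(1+1/(nr)\big)^{Nd}\le C.$$

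Suppose that $Z\in\mathcal G$ has an NPMLE with at least $k$ atoms whose mixture lies in the chosen set. Where $\nabla^2\Phi(Z)$ exists, (7) shows that it has $k-1$ eigenvalues of size at least $n$. All its eigenvalues are at least $1-1/n$, so its determinant is at least $4^{-d}n^{k-1}$. This event therefore has probability at most $Cn^{1-k}$.

Take $k=C'h$ with $C'$ a large integer, and sum over the $n^{Ch}$ sets and over $h$. The total is at most $n^{-A}/2$. All values of $k_\delta$ are covered: on $\mathcal G$ we have $k_\delta\le k_0\le n$, and $k_\delta\ge1$ because $\|F\|\ge F(0)>\delta$. We have proved the following.

**Theorem (Incompressibility).** *There are constants $\beta\ge A^2$ and $C$, depending only on $d,A,\kappa$, such that under (S), with probability at least $1-n^{-A}$, every NPMLE satisfies*
$$|\operatorname{supp}\pi|\le C\,k_{n^{-\beta}}(\pi).\qquad\blacksquare$$

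The theorem also holds for independent samples from any law $P$ on $B_R$ with $P\ge n^{-1/2}\mathrm{Unif}(U)$. Write $P$ as a mixture with this uniform component, and condition on the component labels and on the remaining points. Except with exponentially small probability, $N\ge\sqrt n/2$. Then apply the theorem with $A+1$ in place of $A$.

## 3. Using incompressibility

### 3.1 A bound in terms of the range

The atoms lie in the zero set of the entire function $G=1-D$. We show that this saves one dimension in the compressed size. Precisely, for any data in $B_R$ and any finitely supported NPMLE,
$$k_{e^{-t}}(\pi)\le CR^2t^{d-1}\qquad(t\ge R^2).\tag{8}$$

**Dividing by $G$.** Let $\Delta\subset\mathbb C^d$ be the polydisc of radius $11R$. By (2), $\log|G|\le b:=CR^2$ on $2\Delta$. At real points of norm at least $4R$, we have $D\le e^{-5R^2/2}$, so $G\ge1/2$.

Fix $\theta\in B_R$ and a coordinate vector $\mathbf e$. Consider the disc $\{\theta+z\mathbf e:|z|\le10R\}\subset\Delta$. On it, $b-\log|G|$ is nonnegative and superharmonic, and its value at $z=5R$ is at most $b+\log2$. The Poisson kernel at that point is at least $1/3$. Hence the mean of $\log|G|$ over the boundary circle is at least $-CR^2$. The submean inequality for $\log|w|$ gives
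$$|w(\theta)|\le e^{CR^2j}\sup_\Delta|G^jw|\qquad(w\text{ entire},\ j\ge0).\tag{9}$$

**Selecting atoms.** Let $\delta=e^{-t}$. For $S\subset\operatorname{supp}\pi$, let $\operatorname{vol}(S)$ be the volume of the parallelepiped spanned by $\{e_\theta:\theta\in S\}$ in $\mathcal H$. Choose $S$ to maximize $\operatorname{vol}(S)/\delta^{|S|}$, and put $h=|S|$.

Adding an atom does not increase this ratio, so each atom's $e_\theta$ is within $\delta$ of the span of $S$. Exchanging an atom does not increase it either, so the coefficients of the projection lie in $[-1,1]$. Averaging over $\pi$ gives $k_\delta(\pi)\le h$.

Comparison with the empty set gives $\operatorname{vol}(S)\ge\delta^h$. The map $v\mapsto(\langle v,e_\theta\rangle)_{\theta\in S}$ therefore sends the unit ball of $\mathcal H$ onto an ellipsoid with at least $\delta^h$ times the volume of the unit ball of $\mathbb R^h$. A maximal $\delta^2$-separated subset of this ellipsoid has at least $\delta^{-h}$ points. So the unit ball of $\mathcal H$ contains a family $\mathcal F$ of at least $e^{th}$ functions, any two of which differ by at least $\delta^2/\sqrt h$ at some point of $S$.

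**Packing with powers of $G$.** Let $M=\lceil t/R^2\rceil$, and form the functions
$$v_0+Gv_1+\dots+G^{M-1}v_{M-1},\qquad v_j\in\mathcal F.$$
They are bounded by $e^{Ct}$ on $2\Delta$. If two tuples first differ at index $j$, the corresponding functions differ by $G^jw$, where $w=v_j-v_j'$ on $S$. By (9), they are at distance at least $e^{-Ct}/\sqrt h$ in the supremum norm on $\Delta$.

For $a\ge1$, a family of holomorphic functions that is bounded by $1$ on $2\Delta$ and $e^{-a}$-separated on $\Delta$ has at most $\exp(Ca^{d+1})$ members (Kolmogorov and Tikhomirov, 1959). To see this, truncate at degree $Ca$ and round the coefficients. Consequently
$$Mth\le C(t+\log h)^{d+1}.$$
If $\log h\le t$, this gives $h\le CR^2t^{d-1}$. Otherwise it gives $h\le C(\log h)^{d+1}$, so $h\le C$. This proves (8).

Taking $t=\beta\log n$ and applying incompressibility yields our first main result.

**Theorem (Range bound).** *Assume (S), or, with $R$ and $U$ as in (S), let the data be independent samples from a law $P\ge n^{-1/2}\mathrm{Unif}(U)$ on $B_R$. With probability at least $1-n^{-A}$, every NPMLE has at most*
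$$C\,R^2(\log n)^{d-1}$$
*atoms, where $C$ depends only on $d,A,\kappa$.* $\blacksquare$

For $d=1$, letting $t\to\infty$ makes $S$ the whole support and recovers the deterministic bound of Polyanskiy and Wu. A sample from a Gaussian mixture with subgaussian mixing law lies in $B_{C\sqrt{\log n}}$ with high probability, and its density exceeds $n^{-1/2}$ on $B_{\sqrt{\log n}/2}$. The same conditioning then gives $O((\log n)^d)$ atoms.

### 3.2 A bound for a fixed law

Let $P$ be a fixed law on $B_R$ that dominates a positive multiple of Lebesgue measure on some ball $U$. Let $\pi_*$ maximize $\int\log F_\pi\,dP$ over probability measures on $\mathbb R^d$, and put $F_*=F_{\pi_*}$.

Projecting onto $B_R$ increases every likelihood, so $\pi_*$ exists and is supported in $B_R$. Strict concavity determines $F_*$ on $U$. By analyticity, $F_*$ and $\pi_*$ are unique. They are characterized by
$$D_*(\theta):=\int\frac{e_\theta}{F_*}\,dP\le1\qquad(\theta\in\mathbb R^d).$$
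The *contact set* $\Theta_*=\{D_*=1\}\subset B_R$ is a compact real analytic set. Let $m$ be its dimension. Since $D_*$ is not constant, $m\le d-1$.

The following lemma is proved in Appendix C.

**Lemma 4.** *For $n\ge n_0(A,d)$ independent samples from $P$, with probability at least $1-n^{-A}$, every NPMLE satisfies*
$$\|F-F_*\|_{L^2(P)}+\sup_{B_R}|D-D_*|\le e^{CR^2}n^{-1/5},$$
*where $C$ depends only on $d$.*

Once the dual optimum is localized, candidates whose constraints cannot be active may be discarded. This is the safe screening test of El Ghaoui, Viallon and Rabbani (2010). Here, (2) and Lemma 4 leave only the points with $1-D_*(\theta)\le Cn^{-1/5}$.

We use two facts from real analytic geometry (Bierstone and Milman, 1988). The Łojasiewicz inequality gives $\operatorname{dist}(\theta,\Theta_*)\le C(1-D_*(\theta))^c$ on $B_R$. Thus every atom lies within $n^{-c}$ of $\Theta_*$. The uniformization theorem says that $\Theta_*$ is the analytic image of a compact analytic manifold of dimension $m$. So $\Theta_*$ is covered by finitely many sets $\chi([-1,1]^m)$, where each $\chi$ extends to a bounded holomorphic map on the polydisc of radius $2$.

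The Hilbert-space-valued map $(u,v)\mapsto e_{\chi(u)+v}$ is bounded and holomorphic for $|u|_\infty<2$ and $|v|_\infty<1$. Truncate its Taylor series at degree $C\log n$ in $u$ and at degree $C$ in $v$. For $u\in[-1,1]^m$ and $|v|\le n^{-c}$, the error is at most $n^{-\beta}/2$.

Thus every atom's $e_\theta$ lies within $n^{-\beta}/2$ of a fixed subspace of dimension $h\le C(\log n)^m$. By Carathéodory's theorem, a convex combination of $h+1$ atoms has the same projection onto this subspace as $F$. Hence $k_{n^{-\beta}}(\pi)\le h+1$.

Suppose in addition that $\Theta_*$ lies in a real algebraic set of dimension $m$. We then expand $(u,v)\mapsto e_{u+v}$ directly, with $u\in\Theta_*$. Since $\|e_z\|\le e^{|z|^2}$ for complex $z$, truncation at degree $L$ in $u$ has error at most $(C/L)^{L/2}$. So $L=C\log n/\log\log n$ suffices. The polynomials of degree at most $L$, restricted to the algebraic set, form a space of dimension $O(L^m)$. We may therefore take $h=CL^m$.

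Incompressibility and Lemma 4, both applied with $A+1$, give our second main result.

**Theorem (Dimension law).** *Let $P$ be as above, with a contact set of dimension $m$. With probability at least $1-n^{-A}$, every NPMLE has at most $C(\log n)^m$ atoms, where $C=C(P,A)$. If $\Theta_*$ lies in a real algebraic set of dimension $m$, the bound improves to $C(\log n/\log\log n)^m$.* $\blacksquare$

## 4. Lower bounds

### 4.1 A rank test

For a probability measure $\pi$, put $d\mu=e^{-|\theta|^2/2}d\pi$. Then $\int\theta^\alpha d\mu=\partial^\alpha F_\pi(0)$. The following lemma is proved in Appendix D.

**Lemma 5.** *Let $\pi,\pi'$ be probability measures on $\mathbb R^d$, and let $\zeta$ be the root mean square of $F_\pi-F_{\pi'}$ on $B_r$. With $C=C(d)$,*
$$\Big|\int\theta^\alpha\,d(\mu-\mu')\Big|\le Ce^{Cr^2}\sqrt\zeta\ \alpha!\,r^{-|\alpha|}.$$

Let $\mathcal V$ be a space of polynomials such that
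$$\int p^2d\mu_*>\Big|\int p^2\,d(\mu-\mu_*)\Big|\qquad\text{for all nonzero }p\in\mathcal V.\tag{10}$$
Then no nonzero $p\in\mathcal V$ vanishes on $\operatorname{supp}\pi$, so $|\operatorname{supp}\pi|\ge\dim\mathcal V$. Ma, Wu and Yang (2025) use moment-matrix rank arguments of this kind for approximation by finite mixtures. Below, $|a|$ is the Euclidean norm of the coefficients of a polynomial $a$, and (P2) is the norm equivalence stated in Appendix A.

### 4.2 Lower bound for a fixed law

Call $P$ *regular* if the image of $\pi_*$ under some linear map $\Lambda:\mathbb R^d\to\mathbb R^m$ dominates a positive multiple of Lebesgue measure on a ball. For $m=0$ this always holds.

Translate $U$ to the origin, and let $\mathcal V=\{a(\Lambda\theta):\deg a\le L\}$. For regular $P$, (P2) shows that the left side of (10) is at least $C^{-L}|a|^2$. By Lemmas 4 and 5, the right side is at most $(CL)^{2L}n^{-1/10}|a|^2$. So (10) holds for $L=\lfloor\log n/(30\log\log n)\rfloor$.

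**Theorem (Dimension law, lower bound).** *If $P$ is regular, then with probability at least $1-n^{-A}$ every NPMLE has at least $c(\log n/\log\log n)^m$ atoms.* $\blacksquare$

Thus regular laws give $(\log n)^{m+o(1)}$ atoms. In the following examples the two bounds match up to constants.

**Rotation-invariant laws.** Suppose that $P$ is rotation invariant, with coordinate variance greater than $1$. By uniqueness, $\pi_*$ is rotation invariant. It is not the point mass at $0$, whose certificate $e^{-|\theta|^2/2}\int e^{\theta\cdot x}dP$ exceeds $1$ near the origin.

By analyticity, $\Theta_*$ is a finite union of spheres, possibly together with the origin. One of these spheres carries positive uniform mass. So $P$ is regular, $m=d-1$, and the number of atoms is $\Theta((\log n/\log\log n)^{d-1})$. This includes the uniform law on $B_R$ for $R^2>d+2$.

**Product laws.** For a product law, the product of the population solutions satisfies $D_*\le1$, so it is optimal. The contact set is the product of the contact sets of the factors. In one dimension these are finite, so uniform data on a cube give $O(1)$ atoms.

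For $1\le m\le d-1$, take a law on $\mathbb R^{m+1}$ from the previous example and multiply it by $d-m-1$ uniform laws on intervals. The number of atoms is then $\Theta((\log n/\log\log n)^m)$.

### 4.3 Lower bound in terms of the range

Let $P$ be $N(0,2I)$ conditioned on $B_R$, with $R\ge R_0(d)$. Its population solution $\pi_*$ is rotation invariant. We first show that the radial part of $\pi_*$ has about $R^2$ degrees of freedom.

Let $\pi'=N(0,I)$, so that $\varphi F_{\pi'}$ is the density of $N(0,2I)$. By optimality,
$$\mathrm{KL}(P\,\|\,\varphi F_*)\le\mathrm{KL}(P\,\|\,\varphi F_{\pi'})\le e^{-cR^2}.$$
Pinsker's inequality gives $\int\varphi\,|F_*-F_{\pi'}|\le e^{-cR^2}$.

Put $q=\lfloor c_1R^2\rfloor\ge1$, $y=\theta/\sqrt q$ and $\tau=|y|^2$. On $B_{\sqrt q}$ we have $\varphi\ge ce^{-q/2}$ and $0\le F_*,F_{\pi'}\le e^{q/2}$. Lemma 5 with $r=\sqrt q$ gives
$$\Big|\int y^\alpha\,d(\mu_*-\mu')\Big|\le e^{Cq-cR^2}\qquad(|\alpha|\le6q),$$
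with $C$ and $c$ independent of $c_1$.

Let $a$ be a univariate polynomial of degree less than $q$, with $|a|=1$. Under $\mu'$, the variable $\tau$ has density at least $e^{-Cq}$ on $[1,2]$. By (P2), $\int a(\tau)^2\tau^qd\mu'\ge e^{-Cq}$. The integrand has degree at most $6q$ in $y$, and its coefficients have total size at most $C^q$. For small $c_1$, we conclude that $\int a(\tau)^2\tau^qd\mu_*\ge e^{-Cq}$.

For a small constant $\tau_0$, the region $\tau<\tau_0$ contributes at most $q\tau_0^q$, which is less than half of this bound. Also, $\tau\le2/c_1$ on $B_R$. Hence $\int_{\tau\ge\tau_0}a(\tau)^2d\mu_*\ge e^{-Cq}$, and
$$\int a(\tau)^2\tau^l\,d\mu_*\ge e^{-C(q+l)}\qquad(l\ge0).\tag{11}$$

Now let $L\ge q$. Let $Y$ range over a basis of homogeneous harmonic polynomials of degree at most $L$ that is orthonormal on the unit sphere. Let $\mathcal V$ consist of the polynomials
$$p=\sum_Ya_Y(\tau)\,Y(y),\qquad\deg a_Y<q.$$
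Its dimension is at least $cqL^{d-1}$. Normalize $\sum_Y|a_Y|^2=1$. Rotation invariance and (11) give
$$\int p^2d\mu_*=\sum_Y\int a_Y(\tau)^2\tau^{\deg Y}d\mu_*\ge e^{-CL}.$$

The polynomial $p^2$ has degree at most $6L$ in $y$. By (P2), its coefficients have total size at most $e^{CL}$. For $R\le c\sqrt{\log n}$, Lemmas 4 and 5 with $r=\sqrt q$ bound the right side of (10) by $(CL/q)^{6L}n^{-1/11}$. So (10) holds for
$$L=\Big\lfloor\frac{\log n}{200\log(R^{-2}\log n)}\Big\rfloor,$$
and $L\ge q$, provided that $c$ is small.

**Theorem (Range bound, lower bound).** *There are constants $R_0,c>0$, depending only on $d$, with the following property. Let $R_0\le R\le c\sqrt{\log n}$, and draw the data from $N(0,2I)$ conditioned on $B_R$. With probability at least $1-n^{-A}$, every NPMLE has at least*
$$c\,R^2\left(\frac{\log n}{\log(R^{-2}\log n)}\right)^{d-1}$$
*atoms.* $\blacksquare$

These laws dominate $n^{-1/2}\mathrm{Unif}(B_R)$, so the range bound applies to them.

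## Appendix A. Proofs of Lemmas 1 and 2

We use three standard facts about polynomials $p$ of degree at most $j$.

- **(P1)** Markov's inequality on a ball (Kellogg, 1928): $\sup_{B_r}|\nabla p|\le(j^2/r)\sup_{B_r}|p|$.
- **(P2)** The $\ell_1$ and $\ell_2$ norms of the coefficients, the supremum norm on a fixed polydisc, and the supremum and $L^2$ norms on a fixed real ball are equivalent up to factors $C^{j+1}$.
- **(P3)** If the $Z_i$ form an $r/(2j^2)$-net of $B_r$, then $\sup_{B_r}|p|\le2\max_i|p(Z_i)|$. This follows from (P1).

**Proof of Lemma 1.** Write $g(x)=\sum_{i\le k}c_ie^{\theta_i\cdot x}$. For $x\in B_\rho$, put $z_i=\theta_i\cdot x$, so that $|z_i|\le R\rho$. The numbers $j!\,g_j(x)=\sum_ic_iz_i^j$ satisfy the linear recurrence with characteristic polynomial $\prod_i(z-z_i)$. Hence, for $j\ge k$,
$$j!\,a_j\le\sum_{l=1}^k\binom kl(R\rho)^l(j-l)!\,a_{j-l}.$$
If $j\ge3kR\rho$, then $(j-l)!/j!\le(2/j)^l$. Therefore
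$$a_j\le\big((1+2R\rho/j)^k-1\big)\max_la_l\le(e^{2/3}-1)\max_la_l<\max_la_l.\qquad\blacksquare$$

**Proof of Lemma 2.** By (4), $1/\Gamma\le T\le\Gamma$ on $U$ and $\|T\|_{C^2}\le\Gamma$. Put $f=g_{\le2s}-p$ and $b=f(0)/T(0)$. The components of $T^2\nabla(f/T)=T\nabla f-f\nabla T$ are polynomials of degree at most $3s$. Applying (P3) and integrating from the origin gives
$$\sup_U|f-bT|\le\Gamma\max_i|\nabla(f/T)(Z_i)|.$$

Let $j\le s$ be the order of $g$. The homogeneous part of degree $j$ of $f-bT$ is $g_j$. In case 1 this holds because $p$ and $T$ have degree less than $s$. In case 2 it holds because $p=0$ and $b=0$. Since $\sup_U|g_j|=(r/\rho)^j$, rescaling and (P2) give $\sup_U|f-bT|\ge(r/\rho)^s/\Gamma$.

By (P1), $\|g-g_{\le2s}\|_{C^2}\le C(2r/\rho)^{2s}$. Hence
$$\max_i|\nabla((g-p)/T)(Z_i)|\ge\Gamma^{-1}(r/\rho)^s-\Gamma(r/\rho)^{2s}.$$
So far, $\Gamma$ does not depend on $C_1$. Fix $C_1$ so large that the second term is at most half the first. $\blacksquare$

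## Appendix B. Proof of Lemma 3

Let $X$ and $X^0$ be the two full data sets. Put
$$H=\|F-F^0\|_{C^2},\qquad b=\max_{i\le N}|(F-F^0)(Z_i^0)|,\qquad y_i=(F/F^0)(X_i^0).$$
Integrating (2) at $X^0$ against the mixing measure of $F$ gives $\sum_iy_i\le n$. Optimality at $X$ gives $\sum_i\log(F/F^0)(X_i)\ge0$. Therefore
$$\sum_{i=1}^n(y_i-1-\log y_i)\le\sum_{i\le N}\Big[\log\frac F{F^0}(Z_i)-\log\frac F{F^0}(Z_i^0)\Big]\le\Gamma\eta H.$$
Each term on the left is at least $(y_i-1)^2/\Gamma$, so $b^2\le\Gamma\eta H$.

Applying (P1) and (P3) to $(F-F^0)_{<s}$, together with (4), gives $H\le\Gamma(b+\varepsilon)$. Thus
$$H\le\Gamma\sqrt{\eta H}+\Gamma\varepsilon\le H/2+\Gamma(\eta+\varepsilon).\qquad\blacksquare$$

## Appendix C. Proof of Lemma 4

Let $P_n$ be the empirical law. Mixtures lie in the unit ball of $\mathcal H$, whose Rademacher complexity on $n$ points of $B_R$ is at most $e^{R^2/2}/\sqrt n$. At each $x\in B_R$, the quantities $\log F$, $|F-F_*|$ and $F/F_*$ are $e^{CR^2}$-Lipschitz functions of $F(x)$, and are bounded by $e^{CR^2}$.

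By the contraction and bounded-differences inequalities, with probability at least $1-n^{-A}$, their $P_n$-means and $P$-means differ by at most $\xi=e^{CR^2}\sqrt{A\log n/n}$, uniformly over mixtures.

Let $F$ be the fitted mixture and $y=F/F_*$. Since $D_*\le1$, we have $\int y\,dP\le1$. Optimality of $F$ gives $\int\log y\,dP_n\ge0$. Hence $\int(y-1-\log y)\,dP\le2\xi$, and $\|F-F_*\|_{L^2(P)}^2\le e^{CR^2}\xi$.

For $\theta\in B_R$, the function $e_\theta$ is itself a mixture, so
$$|D(\theta)-D_*(\theta)|\le e^{CR^2}\int|F-F_*|\,dP_n+\xi\le e^{CR^2}\big(\|F-F_*\|_{L^2(P)}+\xi\big).$$
Finally, $(A\log n/n)^{1/4}\le n^{-1/5}$ for large $n$. $\blacksquare$

## Appendix D. Proof of Lemma 5

Let $v(z)=(F_\pi-F_{\pi'})(rz)$. Let $b\ge2$ be the constant in (P2) for the unit polydisc and the root mean square on the unit ball. On the polydisc of radius $b^2$, we have $|v|\le M:=2e^{Cr^2}$. So $|v-v_{\le j}|\le Mb^{-2j}$ on the unit polydisc. Applying (P2) to $v_{\le j}$ gives
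$$\sup_{|z|_\infty\le1}|v|\le b^{j+1}(\zeta+Mb^{-2j})+Mb^{-2j}.$$
If $\zeta=0$ then $v=0$. Otherwise, choose $j\ge0$ with $b^j\le\sqrt{M/\zeta}<b^{j+1}$. The right side is then at most $C\sqrt{M\zeta}$, and Cauchy's estimate at the origin completes the proof. $\blacksquare$
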